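# Limits of bias adjustment by penalized individual frailties in instrumental variable estimation of the Cox model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage residual inclusion (2SRI) leaves an individual frailty in the Cox model. Martínez-Camblor et al. proposed removing the resulting bias by fitting that frailty, for instance with standard penalized likelihood routines. We study how much these routines can achieve. Consider their Gaussian model, with a nonzero treatment effect, an instrument independent of the measured covariates, and induced log-frailty variance $\sigma^2$. As follow-up becomes short, the share of the 2SRI bias removed by a Gaussian penalty of variance $\theta$ tends to $(1+2\theta-e^\theta)/(e^{\sigma^2}-1)$. If $\sigma^2>\log\log4\approx0.327$ and follow-up is short enough, no choice of $\theta$ from a given bounded range is consistent. With the usual variance update on such a range, the share removed tends to zero for every $\sigma$.

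We then allow any fixed regular convex penalty and Lipschitz control functions. Under moment and tail conditions, a nonzero effect is estimated consistently for all binary instruments and all covariate-dependent censoring if and only if an admissible control function leaves a gamma frailty that matches the penalty. When the confounder and an independent noise enter the treatment equation additively, this never happens with the linear residual. With a nonlinear control function it happens for exactly one family of distributions.

*Keywords:* Two-stage residual inclusion; Penalized partial likelihood; Individual frailty; Characterization of the gamma distribution.

---

The proportional hazards model (Cox, 1972) is sensitive to omitted covariates even when they are unrelated to treatment. This complicates its use with an instrumental variable. Two-stage residual inclusion, 2SRI (Terza et al., 2008), adds the first-stage residual to the outcome model. The residual is only a noisy measurement of the confounder, so part of the confounder remains omitted. The method is approximately valid for rare outcomes (Tchetgen Tchetgen et al., 2015), but is biased in general.

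Martínez-Camblor et al. (2017) observed that the omitted part acts as an individual frailty. Their 2SRI-frailty procedure includes such a term in the second stage. They state a consistency theorem for normally distributed confounder and noise, recommend a Gaussian frailty, and point to penalized partial likelihood as a way of fitting it. In their application to carotid surgery, about 13% of the patients died during follow-up, and adding the Gaussian frailty moved the hazard ratio from 0.901 to 0.887.

There are two ways to fit a frailty. One can integrate it out, and the resulting estimator has an established asymptotic theory (Murphy, 1994; Kosorok et al., 2004). Or one can maximize over the frailties under a penalty (McGilchrist, 1993; Ripatti and Palmgren, 2000). For a gamma frailty with given variance, the two give the same regression estimates (Ha et al., 2001; Therneau et al., 2003). Otherwise penalization is an approximation, and it is known to be unreliable when each random effect is informed by few observations. Breslow and Lin (1995) derived small-variance bias expansions in generalized linear mixed models, and Meng (2009) discussed the general difficulty. Recent simulations report poor behavior of semiparametric fits with individual frailties (Bifenzi and Jacqmin-Gadda, 2026). We know of no result that bounds what the best tuning can achieve in this model, or that decides whether another penalty would succeed.

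The source of the difficulty is that one penalty must impute the frailty of both failed and censored subjects. Let $y$ be a subject's cumulative hazard at unit frailty, and suppose it is small. For a frailty with mean one and variance $v$, the correct imputations are about $1+v$ after a failure and $1-vy$ after censoring. A Gaussian penalty gives about $e^\theta$ and $1-\theta y$. No positive $\theta$ matches both.

This paper contributes (i) a sharp short-follow-up lower bound on the bias left by the Gaussian penalty; (ii) examples in which the procedure loses almost the whole treatment effect, or reverses its sign; (iii) a converse to the gamma equivalence, which rules out other penalties under a tail condition; and (iv) the one family of additive confounding models in which, under that condition, a change of control function repairs the procedure. Section 1 gives the models, and Section 2 derives the limit of the estimator. Sections 3 and 4 treat Gaussian and general penalties. Section 5 discusses the scope of the results.

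## 1. Notation and models

We observe $n$ independent copies of $(T,\delta,X,W,Z)$, where $T=\min\{Y,C\}$ and $\delta=I(Y\le C)$. Here $Y$ is the survival time, $C$ the censoring time, $X$ the treatment, $W$ a scalar instrument, and $Z$ a possibly empty vector of measured covariates. With $U$ unmeasured, assume

$$\lambda(t\mid X,W,Z,U)=\lambda_0(t)\exp\{\beta_XX+\beta_Z^tZ+\beta_UU\},\tag{1}$$

$$X=\alpha_0+\alpha_WW+\alpha_Z^tZ+R.\tag{2}$$

The baseline hazard is positive and locally integrable, with infinite integral. The estimators use only the ranks of the times, so we take $\lambda_0$ to be constant. Write $D=(W,Z)$, and let $B>0$ be the bound on the parameter set in Section 2. We assume throughout:

- **$C_1$.** $D$ is independent of $(U,R)$ and has a nonsingular covariance matrix, $R$ is nondegenerate with mean zero, and $\alpha_W\ne0$.
- **$C_2$.** $C$ is independent of $(Y,U)$ given $(D,R)$, with $0<C\le\tau$ and $P(C=\tau)>0$.
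- **$C_3$.** $\mathbb E e^{2M}<\infty$, where $M=B(|D|+|R|)$.

In the *Gaussian model*, $R=\alpha_UU+\epsilon$ with $U$ and $\epsilon$ independent nondegenerate normal variables, $\beta_U\neq0$, and $D$ has all exponential moments. This model satisfies the hypotheses of the theorem of Martínez-Camblor et al. In it, $\beta_UU=\beta_RR+F$, where $F$ is normal, independent of $(D,R)$, and has variance

$$\sigma^2=\beta_U^2\operatorname{Var}(U\mid R)>0.$$

We then choose the unit of time so that the individual hazard is $Va$, where

$$a=\exp\{\gamma^0_WW+(\gamma_Z^{0})^tZ+\gamma_R^0R\},\qquad \gamma_W^0=\alpha_W\beta_X,\qquad\gamma_R^0=\beta_X+\beta_R,$$

and $V\propto e^F$ has $\mathbb EV=1$ and $\mathbb EV^2=e^{\sigma^2}$. We write $L(y)=\mathbb Ee^{-yV}$ for the Laplace transform of a frailty.

## 2. The penalized methodology

A *penalty* is a $C^2$ function $p$ with $p''>0$, $p'(0)=0$ and $p'(\infty)>1$. The last condition says that the working frailty has a finite mean. The Gaussian penalty is $b^2/(2\theta)$, and the gamma penalty is $(e^b-b)/\theta$.

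Let $\mathcal H$ be a nonempty convex set of $B$-Lipschitz functions vanishing at zero, closed under locally uniform convergence.

**Step 1.** Fit (2) by least squares and compute the residuals $\hat R_i$.

**Step 2.** Put $\eta_i=\gamma^tD_i+h(\hat R_i)$. Over $|\gamma|\le B$, $h\in\mathcal H$ and $b\in\mathbb R^n$, maximize

$$\sum_i\delta_i\Big\{\eta_i+b_i-\log\sum_{j:T_j\ge T_i}e^{\eta_j+b_j}\Big\}-\sum_ip(b_i).\tag{3}$$

Set $\hat\beta_X^{\rm IV}=\hat\gamma_W/\hat\alpha_W$.

The *linear control function* is the choice $\mathcal H=\{r\mapsto\gamma_Rr:|\gamma_R|\le B\}$. It is a reparametrization of the regression on $(X,Z,\hat R)$, so it gives the 2SRI-frailty procedure. Since (3) is concave, the bound $B$ plays no role when the maximizer is interior.

For Gaussian penalties we take $\theta\in[0,\bar\theta]$, with $\bar\theta<\infty$ arbitrary but fixed. The value $\theta=0$ means $b=0$, which is ordinary 2SRI.

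### 2.1 Asymptotic properties of $\hat\beta_X^{\rm IV}$

For $y\ge0$ and $\delta\in\{0,1\}$, define $z_\delta(y)>0$ and $\mu_\delta(y)$ by

$$\delta-yz_\delta(y)=p'(\log z_\delta(y)),\qquad \mu_\delta(y)=yz_\delta(y).\tag{4}$$

The functions $z_\delta$ are $C^1$ and strictly decreasing, with $z_0(0)=1$ and $z_0<z_1\le z_1(0)<\infty$. The function $\mu_\delta-\delta$ increases strictly to $-p'(-\infty)>0$. For the Gaussian penalty, (4) becomes $z_\delta=e^{\theta(\delta-\mu_\delta)}$, which also defines $z_\delta\equiv1$ at $\theta=0$.

Let $P$ be any law of $(T,\delta,D,R)$ with $0<T\le\tau$, $P(T=\tau)>0$ and $\mathbb Ee^{2M}<\infty$. Put $G(t)=P(T\le t,\delta=1)$. For an admissible predictor $\eta=\gamma^tD+h(R)$ and a finite nondecreasing function $\Lambda$ on $[0,\tau]$, write

$$b=\log z_\delta(\Lambda(T)e^\eta),\qquad \mu=\Lambda(T)e^{\eta+b},\qquad \zeta(t)=\mathbb E[I(T\ge t)e^{\eta+b}].$$

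Call $(\eta,\Lambda)$ *balanced* if

$$\Lambda(t)=\int_0^t\frac{dG}{\zeta},\qquad 0\le t\le\tau.\tag{5}$$

Call it a *solution* if, in addition,

$$\mathbb E[(\delta-\mu)(\eta'-\eta)]\le0\quad\text{for every admissible }\eta'.\tag{6}$$

**Lemma 1.**

(a) *A balanced pair satisfies $\mathbb E\mu=\mathbb E\delta$, $\Lambda(\tau)\le c_1$ and $c_1^{-1}\le\zeta\le c_1$. The constant depends only on $p$ (or $\bar\theta$), an upper bound for $\mathbb Ee^{2M}$, and a lower bound for $P(T=\tau)$.*

(b) *Let $P_k\to P$ weakly, with these two bounds uniform in $k$ and $G$ continuous. Any sequence of solutions for $P_k$ has a subsequence converging to a solution for $P$, uniformly in $\Lambda$ and locally uniformly in $\eta$. Gaussian penalties may vary along the sequence, with $\theta_k\to\theta$.*

(c) *Suppose $G(t)>0$ for all $t>0$. Any two balanced pairs satisfy $\mathbb E[(\mu-\mu')(\eta-\eta')]\ge0$. If equality holds, then almost surely $\eta-\eta'$ is constant and $\Lambda(t)e^\eta=\Lambda'(t)e^{\eta'}$ for all $t$. Equality holds for any two solutions.*

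*Proof.* (a) By (5) and Fubini's theorem,

$$\mathbb E[\delta g(T)]=\mathbb E\Big[e^{\eta+b}\int_0^Tg\,d\Lambda\Big]$$

for bounded $g$. Taking $g=1$ gives the first claim.

Next put $\ell(t)=\log_+(\Lambda(t)/x_0)$ for some $x_0>0$. The function $x\log_+(x/x_0)$ is convex, so $\Lambda(t)\ell(t)=\int_0^tg\,d\Lambda$ for some $0\le g\le1+\ell$. Hence

$$\mathbb E[(\mu-\delta)\ell(T)]\le1.$$

Choose $c_0,y_0>0$ with $\mu_\delta(y)-\delta\ge c_0$ for $y\ge y_0$. For Gaussian penalties, $c_0=1$ and $y_0=2e^{\bar\theta}$ will do. Let $M_0=\log(x_0/y_0)$. Since $|\eta|\le M$ and $\mu-\delta\ge-1$,

$$\ell(\tau)\{c_0P(T=\tau,M\le M_0)-P(M>M_0)\}\le1.$$

For large $x_0$ the factor in braces is bounded below by a positive constant, which bounds $\Lambda(\tau)$. The event $\{T=\tau,M\le M_0\}$ then bounds $\zeta$ below. The inequality $e^{\eta+b}\le z_1(0)e^M$ bounds it above.

(b) We use the compactness scheme of Murphy (1994). The functions $G_k$ converge uniformly to $G$, and the increments of $\Lambda_k$ are at most $c_1$ times those of $G_k$. The theorems of Helly and Arzelà–Ascoli give a convergent subsequence whose limit $\Lambda$ is continuous.

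Along it, $e^{\eta_k+b_k}$ and the integrands in (6) converge locally uniformly to continuous functions. They are bounded by a multiple of $(1+M)e^M$, so they are uniformly integrable. Thus (6) passes to the limit, and $\zeta_k(t)\to\zeta(t)$ except possibly at atoms of $T$. The functions $1/\zeta_k$ are monotone and uniformly bounded, so integration by parts gives $\int_0^t\zeta_k^{-1}d(G_k-G)\to0$. Dominated convergence now gives (5).

(c) Put $\xi=\eta+b$ and $w_t=I(T\ge t)e^\xi/\zeta(t)$, which is a probability density with respect to $P$. Since $z_\delta(y)\ge\mu_0(1)/y$ for $y\ge1$, $|\xi|$ is at most a multiple of $1+M$. All terms in the following identity are therefore integrable:

$$\mathbb E[(\mu-\mu')(\eta-\eta')]=\int\mathbb E[(w_t-w_t')(\xi-\xi')]\,dG(t)+\mathbb E[\{p'(b)-p'(b')\}(b-b')].$$

The last term is absent when $\theta=0$. The first integrand is a symmetrized Kullback–Leibler divergence, and $p$ is convex, so both terms are nonnegative.

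If both vanish, then $b=b'$, and $\xi-\xi'$ is constant on $\{T\ge t\}$ for arbitrarily small $t$. So $\eta-\eta'$ is constant, and (5) gives the claim about $\Lambda$. For two solutions, adding their inequalities (6) shows that the left side is at most zero. $\square$

**Proposition 1.** *Under $C_1$–$C_3$ a solution exists, its coefficient $\gamma^*$ is unique, and*

$$\hat\beta_X^{\rm IV}\longrightarrow\beta^*:=\gamma_W^*/\alpha_W\quad\text{almost surely}.$$

*For Gaussian penalties the convergence is uniform in $\theta\in[0,\bar\theta]$, and $\beta^*(\theta)$ is continuous.*

*Proof.* The log partial likelihood is nonpositive and $p$ is coercive, so (3) has a maximizer. Take $\Lambda$ to be the Breslow estimator. The first-order conditions are then (4)–(6) for the empirical law of $(T_i,\delta_i,D_i,\hat R_i)$.

Almost surely, the first-stage coefficients have error $O(\sqrt{\log\log n/n})$ and $\max_i|D_i|=O(\log n)$. So $\max_i|\hat R_i-R_i|\to0$, and these empirical laws satisfy the hypotheses of Lemma 1(b). Every subsequence of estimates therefore has a further subsequence converging to a solution.

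By Lemma 1(c) and $C_1$, all solutions have the same $\gamma$. Applying the argument along arbitrary sequences $\theta_n\to\theta$, for the empirical and the population laws, gives the last statement. $\square$

The same proof, with zero as the only admissible predictor, shows that exactly one $\Lambda$ makes $(0,\Lambda)$ balanced.

### 2.2 The variance update

For the Gaussian penalty and the linear control function, the usual algorithm iterates

$$\theta\longmapsto n^{-1}\Big\{\sum_i\hat b_i^2+\operatorname{tr}(\theta^{-1}I+J)^{-1}\Big\}.\tag{7}$$

Here $J$ is minus the Hessian in $b$ of the log partial likelihood (Ripatti and Palmgren, 2000). In the REML version, $J$ is its Schur complement after eliminating the regression coefficients (McGilchrist, 1993).

Call $\hat\theta\in[0,\bar\theta]$ an *update estimate* if $\hat\theta=0$ or if (7) does not decrease it. This covers every fixed point in the range, and also an iteration stopped at the upper bound.

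**Lemma 2.** *In the Gaussian model, almost surely, every positive limit point $\theta$ of a sequence of update estimates satisfies*

$$\Gamma(\theta):=\mathbb E\Big[(\delta-\mu)^2-\frac{\mu}{1+\theta\mu}\Big]\ge0,$$

*where $\mu$ is computed at the solution for $\theta$.*

*Proof.* Since $\hat b_i=\theta(\delta_i-\hat\mu_i)$, the increment in (7) equals

$$\theta^2n^{-1}\Big\{\sum_i(\delta_i-\hat\mu_i)^2-\operatorname{tr}J(I+\theta J)^{-1}\Big\}.$$

In the first version, $\operatorname{diag}(\hat\mu)-J$ is the sum, over failures, of the outer products of the risk-set probability vectors. Its trace is at most $c_1^2n^{-1}\sum_je^{2(\hat\eta_j+\hat b_j)}=O(1)$. The REML version subtracts a further positive semidefinite matrix, of bounded rank and with norm at most $\max_i\hat\mu_i=o(n)$.

In both cases $0\le J\le\operatorname{diag}(\hat\mu)$, and the traces differ by $o(n)$. The map $x\mapsto x/(1+\theta x)$ is increasing and 1-Lipschitz on $[0,\infty)$. Comparing ordered eigenvalues gives

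$$\operatorname{tr}J(I+\theta J)^{-1}=\sum_i\frac{\hat\mu_i}{1+\theta\hat\mu_i}+o(n).$$

Now apply Lemma 1(b). The squares are uniformly integrable because $M$ has all exponential moments. $\square$

## 3. Bias under the Gaussian penalty

Throughout this section we assume the Gaussian model and use the Gaussian penalty with the linear control function. The true coefficients are interior to the parameter set. The second-stage frailty model is thus correctly specified.

### 3.1 Short follow-up: a sharp lower bound

**Theorem 1.** *Let $C\equiv\tau$, and let $\tau\to0$ with everything else fixed.*

(a) *Uniformly in $\theta\in[0,\bar\theta]$,*

$$\beta^*(\theta)-\beta_X=-\frac{\kappa\tau}{2}\big(e^{\sigma^2}+e^\theta-2-2\theta\big)+O(\tau^2).\tag{8}$$

*The constant $\kappa$ does not depend on $\theta$ or $\tau$. It has the sign of $\beta_X$ if $Z$ is absent or independent of $W$.*

*For the remaining parts, suppose $\kappa\ne0$.*

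(b) *Let $\sigma^2>\log\log4$ and let $\tau$ be small enough. For every choice $\hat\theta\in[0,\bar\theta]$, which may depend on the data and on the true parameters, almost surely*

$$\liminf_{n\to\infty}\frac{|\hat\beta_X^{\rm IV}-\beta_X|}{|\beta^*(0)-\beta_X|}\ \ge\ 1-\frac{2\log2-1}{e^{\sigma^2}-1}-O(\tau)\ >\ 0.$$

*When $\bar\theta\ge\log2$, both constants are sharp. The choice $\theta=\log2$ attains the bound up to $O(\tau)$. If instead $\sigma^2<\log\log4$, then for each small $\tau$ some $\theta$ has $\beta^*(\theta)=\beta_X$.*

(c) *For any $\sigma>0$ and any update estimate, almost surely $\limsup_n\hat\theta=O(\sqrt\tau)$, and every limit point of*

$$\frac{\hat\beta^{\rm IV}_X-\beta_X}{\beta^*(0)-\beta_X}$$

*is $1+O(\sqrt\tau)$. In particular, the estimator is inconsistent for all small $\tau$.*

*Proof.* All bounds below are uniform in $\theta$. Let $(\eta,\Lambda)$ be the solution. Lemma 1(a) applies uniformly for $\tau\le1$, and $G(\tau)\sim\tau\mathbb Ea$. So $\Lambda(\tau)/\tau$ is bounded away from zero and infinity.

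From $z_\delta=e^{\theta(\delta-\mu_\delta)}$ we obtain, for all $y\ge0$,

$$|z_0(y)-1|\le\theta y,\qquad\mu_0(y)=y-\theta y^2+O(y^3),\qquad\mu_1(y)=e^\theta y+O(y^2).$$

It follows that $\zeta(t)=\mathbb Ee^\eta+O(\tau)$. Also $G'(t)=\mathbb Ea+O(\tau)$. So (5) gives $\Lambda(t)=(t/\tau)\Lambda(\tau)\{1+O(\tau)\}$.

Put $Q=(1,D,R)$, and write $a=\exp(\vartheta_0^tQ)$ and $\tilde a=\Lambda(\tau)e^\eta/\tau=\exp(\vartheta^tQ)$. The vector $\vartheta$ is bounded. Given $Q$, the survival function of $Y$ is $L(at)$, so

$$\begin{aligned}
\mathbb E[\delta\mid Q]&=\tau a-\tfrac12e^{\sigma^2}\tau^2a^2+O(\tau^3),\\
\mathbb E[\delta\mu\mid Q]&=\tfrac12e^\theta\tau^2a\tilde a+O(\tau^3),\\
\mathbb E[(1-\delta)\mu\mid Q]&=\tau\tilde a-\tau^2a\tilde a-\theta\tau^2\tilde a^2+O(\tau^3).
\end{aligned}\tag{9}$$

Each remainder is bounded by $\tau^3$ times a fixed polynomial in $a$ and $\tilde a$.

Use (6) with $\eta'=\log a$, together with $\mathbb E(\delta-\mu)=0$. By (9),

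$$\mathbb E[(a-\tilde a)(\log a-\log\tilde a)]\le O(\tau)\,|\vartheta-\vartheta_0|.$$

The left side is at least $\mathbb E[\min(a,\tilde a)\{(\vartheta-\vartheta_0)^tQ\}^2]$, which is at least a positive constant times $|\vartheta-\vartheta_0|^2$. Hence $\vartheta-\vartheta_0=O(\tau)$.

For small $\tau$ the solution is therefore interior, and $\mathbb E[Q(\delta-\mu)]=0$. Substituting (9) gives

$$\mathbb E[aQQ^t](\vartheta-\vartheta_0)=-\frac\tau2\big(e^{\sigma^2}+e^\theta-2-2\theta\big)\mathbb E[a^2Q]+O(\tau^2).$$

This proves (8), with $\alpha_W\kappa$ equal to the $W$-coordinate of $\mathbb E[aQQ^t]^{-1}\mathbb E[a^2Q]$.

Suppose $W$ is independent of $Z$. It then remains independent of $(Z,R)$ under the law tilted by $a$. The coordinate is $\operatorname{Cov}(W,a)/\operatorname{Var}(W)$ under that law, and has the sign of $\alpha_W\beta_X$. This completes (a).

By (8), the share of the 2SRI bias that is removed is

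$$1-\frac{\beta^*(\theta)-\beta_X}{\beta^*(0)-\beta_X}=\frac{1+2\theta-e^\theta}{e^{\sigma^2}-1}+O(\tau).\tag{10}$$

The numerator on the right has maximum $2\log2-1$, at $\theta=\log2$. The bound in (b) and its attainment follow from the uniform convergence in Proposition 1. If $\sigma^2<\log\log4$, the bias has opposite signs at $0$ and $\log 2$, so by continuity it vanishes in between.

For (c), subtract $\mathbb E(\delta-\mu)=0$ from $\Gamma(\theta)$. The integrand becomes $-2\mu+O(\mu^2)$ when $\delta=1$, and $(1+\theta)\mu^2+O(\mu^3)$ when $\delta=0$. Hence

$$\Gamma(\theta)=-\tau^2\,\mathbb E[a^2]\,(e^\theta-1-\theta)+O(\tau^3).$$

By Lemma 2, every limit point of $\hat\theta$ satisfies $\theta^2/2\le e^\theta-1-\theta=O(\tau)$. Substituting in (10) completes the proof. $\square$

**Remark.** Knowing the true variance does not solve the problem. If $e^{\sigma^2}>1+2\sigma^2$, which holds for $\sigma^2\ge1.26$, then for small $\tau$ the choice $\theta=\sigma^2$ gives more bias than omitting the frailty. Table 1 evaluates the limit in (10).

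**Table 1.** Share of the 2SRI bias removed as $\tau\to0$.

| Working variance | $\sigma^2=0.25$ | $\sigma^2=0.5$ | $\sigma^2=1$ | $\sigma^2=2$ |
|---|---|---|---|---|
| Best possible $\theta$ | 100% | 60% | 22% | 6% |
| True value, $\theta=\sigma^2$ | 76% | 54% | 16% | −37% |
| Update estimate | 0% | 0% | 0% | 0% |

### 3.2 Arbitrary follow-up: loss of almost the whole effect

In Theorem 1 the bias of 2SRI is itself of order $\tau$. We now show that the frailty correction can also fail when the bias is large. In the rest of this section, $Z$ is absent and $W$ is Bernoulli with $q=P(W=1)\in(0,1)$.

**Theorem 2.** *Fix $\sigma$, $\operatorname{Var}R$, $q$ and $C\equiv\tau$. Put*

$$\omega=1-L(\tau),\qquad\chi(t)=-\frac{tL'(t)}{L(t)},\qquad\rho=\frac1\omega\int_0^\tau L\,d\chi.$$

*Let $\varepsilon>0$. If $\beta_X\neq0$, and $|\alpha_W\beta_X|$ and $|\beta_X+\beta_R|$ are small enough, then every update estimate satisfies, almost surely,*

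$$\limsup_n\hat\theta\le\varepsilon,\qquad\limsup_n\big|\hat\beta_X^{\rm IV}/\beta_X-\rho\big|\le\varepsilon.$$

*Moreover, $0<\rho<1$ and $\rho\le\{1-\log(1-\omega)\}/(\omega\sigma\sqrt{2\pi})$.*

*Proof.* First let $\gamma_W^0=\gamma_R^0=0$. Then $(T,\delta)$ is independent of $(W,R)$, so the balanced pair $(0,\Lambda)$ is the solution.

Write $S(y)=L(\Lambda^{-1}(y))$, $f=-S'$ and $\bar y=\Lambda(\tau)$. Equation (5) reads $f(y)=\int_y^{\bar y}z_1f+z_0(\bar y)S(\bar y)$. Therefore

$$f'=-z_1f,\qquad f(\bar y)=z_0(\bar y)S(\bar y).\tag{11}$$

Differentiating (4) gives $y\mu_\delta'=\mu_\delta/(1+\theta\mu_\delta)$. Hence

$$\{yf(1-\mu_1)\}'=\Big\{(1-\mu_1)^2-\frac{\mu_1}{1+\theta\mu_1}\Big\}f.$$

Integrate this identity and add the contribution of the censored subjects. With $d=1-\mu_1+\mu_0$, we get

$$\Gamma(\theta)=S\mu_0\Big\{d-\frac1{1+\theta\mu_0}\Big\}\quad\text{evaluated at }\bar y.$$

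For $\theta,y>0$ we have $\mu_1/\mu_0=e^{\theta d}>1$. So $1-d=\mu_0(e^{\theta d}-1)>\theta\mu_0d$, that is,

$$d<\frac1{1+\theta\mu_0}.\tag{12}$$

Thus $\Gamma(\theta)<0$ for every $\theta>0$.

Now take any sequence of models with $(\gamma_W^0,\gamma_R^0)\to0$ and $\gamma_W^0\ne0$. Take any $\theta_k\in[0,\bar\theta]$ with $\theta_k=0$ or $\Gamma_k(\theta_k)\ge0$. Lemma 1(b) and the preceding calculation force $\theta_k\to0$. They also give $\gamma_W^*,\gamma_R^*\to0$ and $\Lambda_k\to-\log L$.

For a subject with true hazard $V\exp(\gamma_R^0R+s)$, let

$$\Psi_k(s,u)=\mathbb E\big[\delta-\mu_\delta\big(\Lambda_k(T)e^{\gamma_R^*R+u}\big)\big].$$

For large $k$ the solution is interior, so the mean residual vanishes in each instrument group:

$$\Psi_k(0,0)=\Psi_k(\gamma_W^0,\gamma_W^*)=0.$$

Near the origin, the residual, its derivative in $u$, and the likelihood score in $s$ are bounded by a multiple of $e^{B|R|}$. By dominated convergence, the gradients of $\Psi_k$ at points tending to zero converge to the gradient at zero of

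$$\Psi(s,u)=\int_0^\tau L(e^st)\,d\{-\log L(e^st)+e^u\log L(t)\}.$$

This gradient is $(\omega\rho,-\omega)$. The mean value theorem gives $\beta^*/\beta_X=\gamma_W^*/\gamma_W^0\to\rho$. Proposition 1 and Lemma 2 now give the two limits.

Since $-L'/L$ is strictly decreasing, $L\chi'<-L'$ for $t>0$, so $\rho<1$. Integration by parts gives

$$\omega\rho=L(\tau)\chi(\tau)+\int_0^\tau L\chi\,d(-\log L)>0.$$

In the limiting model, $L(t)\chi(t)$ is the density of $\log Y$ at $\log t$. It is a convolution with a normal density of variance $\sigma^2$, so it is at most $1/(\sigma\sqrt{2\pi})$. This gives the last bound. $\square$

**Remark.** The factor $\rho$ is the attenuation of ordinary 2SRI, because $\hat\theta=0$ is an update estimate. When half the subjects fail, $\rho\le1.36/\sigma$. The theorem allows a large $\beta_X$, masked by confounding of the opposite sign and studied with a weak instrument.

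### 3.3 Unequal follow-up: an effect of the wrong sign

**Theorem 3.** *Let $\alpha_W>0$. Let $C=\tau$ when $W=0$, and $C=c\in(0,\tau)$ when $W=1$. If $\beta_X=\beta_R=0$, then $\beta^*(0)=0$, but $\beta^*(\theta)>0$ for every $\theta>0$. For fixed $\theta>0$, $\sigma$ and $\operatorname{Var}R$, the limit remains positive for all sufficiently small $(\beta_X,\beta_R)$, including those with $\beta_X<0$.*

*Proof.* Let $(0,\Lambda)$ be the balanced pair, with fitted values $\mu^\circ$. Define $S$, $f$ and $\bar y$ as above, and put $y_c=\Lambda(c)$. Equation (5) gives (11) away from $y_c$, together with

$$f(y_c-)=(1-q)f(y_c+)+qz_0(y_c)S(y_c).$$

Since $(yf)'=(1-\mu_1)f$ on $(0,y_c)$,

$$\mathbb E[\delta-\mu^\circ\mid W=1]=(1-q)\,y_c\{f(y_c+)-z_0(y_c)S(y_c)\}.\tag{13}$$

The function $f/z_0-S$ vanishes at $\bar y$. On $(y_c,\bar y)$ its derivative is

$$f\Big(1-\frac{z_1}{z_0}-\frac{z_0'}{z_0^2}\Big)=\frac f{\mu_0}\Big(d-\frac1{1+\theta\mu_0}\Big).$$

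So (13) is zero when $\theta=0$, and by (12) it is positive when $\theta>0$. Also $\mathbb E[R(\delta-\mu^\circ)]=0$ by independence. Thus the zero predictor gives the solution exactly when $\theta=0$.

For $\theta>0$ the solution has a nonconstant predictor $\eta$. Lemma 1(c), and (6) with $\eta'=0$, give

$$\gamma_W^*\,\mathbb E[W(\delta-\mu^\circ)]=\mathbb E[\eta(\delta-\mu^\circ)]>\mathbb E[\eta(\delta-\mu)]\ge0.$$

Hence $\gamma_W^*>0$. The last statement follows from Lemma 1(b). $\square$

## 4. General penalties and control functions

We now drop normality and ask whether any penalty can succeed. We use the following condition on a positive random variable $V$:

**(T)** For every $s>0$, $\mathbb E[Ve^{sV}]<\infty$ implies $\mathbb E[V^2e^{sV}]<\infty$.

It holds whenever the moment generating function is finite for all $s>0$ or for none. This includes bounded and log-normal variables. It also holds for gamma and inverse Gaussian variables.

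**Lemma 3.** *Let $V>0$ be nondegenerate, have finite variance and satisfy (T). Put $m_0=-L/L'$ and $m_1=-L'/L''$. If*

$$m_1(u+m_0(u))=m_0(u)\quad\text{for all }u>0,\tag{14}$$

*then $V$ has a gamma distribution.*

*Proof.* Let $y_*\in[-\infty,0]$ be the abscissa of convergence of $L$. On $(y_*,\infty)$ the functions $m_0$ and $m_1$ are positive and analytic. Direct calculation and the Cauchy–Schwarz inequality give

$$v:=m_0'=\frac{LL''}{(L')^2}-1>0,\qquad m_1=\frac{m_0}{1+v},\qquad m_1'=\frac{L'L'''}{(L'')^2}-1\ge0.$$

Put $\psi(u)=u+m_0(u)$ and $\phi(y)=y-m_1(y)$. By analyticity, (14) holds for all $u>y_*$. It says that $\phi(\psi(u))=u$.

*The map $\psi$ is an increasing bijection of $(y_*,\infty)$.* It suffices to show that $\psi(u)\to y_*$ as $u\downarrow y_*$. This is clear if $y_*=-\infty$, because $m_0$ is increasing.

Suppose instead that $y_*$ is finite and $m_0(y_*+)>0$. Then $L'/L$ is bounded near $y_*$, so $L$ and $L'$ have finite limits there. So does $L''$, by (T) if $y_*<0$ and by the finite variance if $y_*=0$. Thus $v(y_*+)<\infty$.

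The function $\phi$ is analytic at $\psi(y_*+)>y_*$, where its derivative is $1/\{1+v(y_*+)\}>0$. Its local inverse continues $\psi$ analytically across $y_*$. This continues $m_0$, and hence $L$, because $L'=-L/m_0$. But the Laplace transform of a positive measure is singular at a finite abscissa of convergence (Widder, 1941, Chapter II, Theorem 5b). This contradiction proves the claim.

*A mean value property.* For $y=\psi(u)$ we have $m_0(u)=m_1(y)=y-u$ and $m_0(y)=m_1(y)\{1+v(y)\}$. Subtracting gives

$$v(y)=\frac1{y-\phi(y)}\int_{\phi(y)}^yv,\qquad y>y_*.\tag{15}$$

It follows that $v$ has the same range on $[u,\infty)$ as on $[u,\psi(u)]$. Indeed, (15) would fail at the first point where $v$ reached a given value outside the latter range.

*The function $v$ is constant.* Let $w=v-\inf v$, which also satisfies (15). By the range property, the minimum of $w$ on $[u,\psi(u)]$ tends to zero as $u\downarrow y_*$. So there are points $u_k\to y_*$ with $w(u_k)\to0$. For $y\ge u_k$,

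$$m_1(u_k)w(y)\le m_1(y)w(y)=\int_{\phi(y)}^yw\le m_1(u_k)w(u_k)+\int_{u_k}^yw.$$

On $[u_k,\psi(u_k)]$, Gronwall's inequality gives

$$w\le w(u_k)\exp\{m_0(u_k)/m_1(u_k)\}=w(u_k)e^{1+v(u_k)}.$$

By the range property, this bound holds on all of $[u_k,\infty)$. It tends to zero, so $w\equiv0$.

Therefore $m_0(y)=m_0(0)+\theta y$ for some $\theta>0$, and $L(y)=\{1+\theta y/m_0(0)\}^{-1/\theta}$. $\square$

Fix $\beta_X\ne0$, $\beta_U$, $\alpha_0$ and the law of $(U,R)$, and let $Z$ be absent. A *design* consists of a nondegenerate Bernoulli instrument, a strength $\alpha_W$ with $0<|\alpha_W\beta_X|<B$, and a censoring mechanism satisfying $C_2$ for some $\tau$.

**Theorem 4.** *Fix a penalty $p$ and a class $\mathcal H$. Suppose that, with positive probability, the conditional law of $e^{\beta_UU}$ given $R$ satisfies (T). The following are equivalent.*

(i) *$\hat\beta^{\rm IV}_X$ is consistent in every design.*

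(ii) *For some $\theta>0$ and $h\in\mathcal H$, the variable $\exp\{\beta_XR+\beta_UU-h(R)\}$ is independent of $R$ and gamma distributed with shape $1/\theta$. Moreover, $p(b)=(e^b-b)/\theta+\text{constant}$ for $b\le\log(1+\theta)$.*

The half-line in (ii) contains every value of $b$ that the fit can produce.

*Proof.* Assume (ii), and scale the gamma frailty $V$ to have mean one. Then $z_\delta(y)=(1+\theta\delta)/(1+\theta y)$. At the true parameters this is the conditional mean of $V$ given $(T,\delta,W,R)$, so (5) holds. Also, $\delta-\mu$ is a conditional expectation of the martingale residual, so it has mean zero given $(W,R)$ and (6) holds. Proposition 1 gives (i).

Conversely, assume (i). The individual hazard is $e^{sW}H$, where $s=\alpha_W\beta_X$ and $H\propto\exp\{\beta_XR+\beta_UU\}$. Put $L_r(t)=\mathbb E[e^{-tH}\mid R=r]$.

*A small instrument group.* In group $W=j$, let $C=t_j\in(0,\tau)$ if $R\in A_j$, and $C=\tau$ otherwise. Here $A_0$ and $A_1$ are Borel sets with $P(R\in A_0)<1$. Consistency gives $\gamma_W^*=s$. This value is interior, so (6) gives $\mathbb E[\delta-\mu\mid W=1]=0$.

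Let $P(W=1)\to0$. By Lemma 1(b), a subsequence of the solutions converges to a solution for group 0 alone. By Lemma 1(c), its function $y(t,r)=\Lambda(t)e^{h(r)}$ does not depend on $s$, $t_1$ or $A_1$, outside a null set of $r$. Define

$$\Delta_s(c,r)=\int_0^c\{1-\mu_1(e^sy(t,r))\}\,d\{-L_r(e^st)\}-\mu_0(e^sy(c,r))L_r(e^sc).$$

Dominated convergence in the equation for group 1 gives

$$\mathbb E[I(R\in A_1)\Delta_s(t_1,R)]+\mathbb E[I(R\notin A_1)\Delta_s(\tau,R)]=0.$$

Since $A_1$ is arbitrary, $\Delta_s(t_1,R)=\Delta_s(\tau,R)$ almost surely. Letting $t_1\downarrow0$ shows that both sides vanish. By continuity, for almost every $r$,

$$\Delta_s(c,r)=0\quad\text{for all }0<c\le\tau\text{ and }|s|<B.\tag{16}$$

*The frailty is independent of the residual.* By (4),

$$1-\mu_1+\mu_0=p'(\log z_1)-p'(\log z_0)>0.$$

So we may define the strictly increasing function

$$K(y)=\int_0^y\frac{d\mu_0}{1-\mu_1+\mu_0},$$

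which depends only on $p$. Taking the Stieltjes differential of (16) in $c$, dividing by $L_r(e^sc)(1-\mu_1+\mu_0)$ and integrating gives

$$-\log L_r(e^st)=K(e^sy(t,r)),\qquad t\le\tau.$$

For $s<0$, compare this with the case $s=0$ at time $e^st$. We find $\Lambda(e^st)=e^s\Lambda(t)$, so $\Lambda(t)=\lambda t$ for some $\lambda>0$.

Put $k(r)=\lambda e^{h(r)}$ and $V=H/k(R)$. For almost every $r$, the conditional Laplace transform of $V$ equals $e^{-K}$ on $[0,k(r)\tau]$. A Laplace transform is determined by its values on an interval. Hence $V$ is independent of $R$, and its law depends only on $p$.

It follows that $k$ is determined by the conditional law of $H$, so it does not depend on $\tau$, $t_0$ or $A_0$. Since $\tau$ is arbitrary, $L=e^{-K}$ on $[0,\infty)$.

*Both imputations are exact.* For group 0 alone, (5) says that for almost every $t\in(0,\tau)$,

$$\mathbb E[I(C\ge t)\,k(R)\{-L'(k(R)t)\}]=\mathbb E[I(T\ge t)\,k(R)\,z_\delta(k(R)T)].$$

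Both sides are continuous except possibly at $t_0$. Equating their jumps there gives

$$\mathbb E\big[I(R\in A_0)\,k(R)\,(L'+z_0L)(k(R)t_0)\big]=0.$$

Varying $A_0$, $t_0$ and $\tau$ yields $z_0=-L'/L=K'$ on $(0,\infty)$. By the definition of $K$, this means

$$z_0(1-yz_1+yz_0)=z_0+yz_0'.$$

Therefore $z_1=z_0-z_0'/z_0=-L''/L'$. In particular, $V$ is nondegenerate, $\mathbb EV=1$ and $\mathbb EV^2=z_1(0)<\infty$.

*Conclusion.* If $z=z_0(u)$, then $1-(u+1/z)z=-uz=p'(\log z)$. So every penalty satisfies

$$z_1\big(u+1/z_0(u)\big)=z_0(u).$$

Since $m_\delta=1/z_\delta$, this is (14). Condition (T) is unaffected by scaling, so Lemma 3 shows that $V$ is gamma, with some shape $1/\theta$.

Then $z_1(y)=(1+\theta)/(1+\theta y)$, and (4) gives $p'(b)=(e^b-1)/\theta$ for $b\le\log(1+\theta)$. $\square$

We can now settle the additive model of Martínez-Camblor et al. without assuming normality.

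**Corollary.** *In the setting of Theorem 4, but without assuming (T), let $R=\alpha_UU+\epsilon$. Suppose $U$ and $\epsilon$ are independent and nondegenerate, and $\alpha_U\beta_U\ne0$.*

(a) *With the linear control function, no fixed penalty is consistent in every design.*

(b) *A continuous $h$ makes $\exp\{\beta_XR+\beta_UU-h(R)\}$ gamma distributed and independent of $R$ if and only if $e^{\beta_UU}$ and $e^{-\beta_U\epsilon/\alpha_U}$ are both gamma distributed, say with shapes $\nu_1,\nu_2$ and rates $\lambda_1,\lambda_2$, and*

$$h(r)=\beta_Xr-\log\big(\lambda_1+\lambda_2e^{-\beta_Ur/\alpha_U}\big)+\text{constant}.\tag{17}$$

*If such an $h$ belongs to $\mathcal H$, the gamma penalty with $\theta=1/(\nu_1+\nu_2)$ is consistent in every design.*

*Proof.* (a) Suppose some penalty is consistent in every design. Before it uses (T), the proof of Theorem 4 shows that $\beta_UU-cR$ is independent of $R$ for some constant $c$. This variable is $(\beta_U-c\alpha_U)U-c\epsilon$. Its covariance with $R$ is zero, which forces both coefficients to be nonzero.

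The Darmois–Skitovich theorem (Kagan et al., 1973, Chapter 3) states that if two linear forms in independent variables are independent, then each variable with a nonzero coefficient in both is normal. So $U$ and $\epsilon$ are normal, and $V$ is log-normal. Then (T) holds, and Theorem 4 makes $V$ gamma. This is a contradiction.

(b) Rescale so that $\alpha_U=\beta_U=1$. Suppose $U=g(R)+F$, where $g$ is continuous and $e^F$ is independent of $R$ and gamma with shape $\nu$ and rate one.

Both $U$ and $\epsilon=R-g(R)-F$ are convolutions involving $F$. They therefore have positive smooth densities, which we write $e^{\ell_1}$ and $e^{\ell_2}$. Computing the joint density of $(U,R)$ in two ways gives, for some function $\ell_3$,

$$\ell_1(u)+\ell_2(r-u)=\nu u-e^{u-g(r)}+\ell_3(r).$$

Apply $\partial_u^3-\partial_u^2$. We obtain $(\ell_1'''-\ell_1'')(u)=(\ell_2'''+\ell_2'')(r-u)$ for all $u$ and $r$, so both sides equal a constant $c$. Thus

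$$\ell_1''(u)=-c-\lambda_1e^u,\qquad\ell_2''(x)=c-\lambda_2e^{-x}.$$

Integrability of $e^{\ell_1}$ at $-\infty$ requires $c\ge0$, and integrability of $e^{\ell_2}$ at $+\infty$ requires $c\le0$. Hence, up to additive constants,

$$\ell_1(u)=\nu_1u-\lambda_1e^u,\qquad\ell_2(x)=-\nu_2x-\lambda_2e^{-x}.$$

Integrability makes all four parameters positive.

Conversely, for these densities the conditional law of $e^U$ given $R=r$ is gamma with shape $\nu_1+\nu_2$ and rate $\lambda_1+\lambda_2e^{-r}$. This proves sufficiency and identifies $h$ as (17). The last statement follows from Theorem 4. $\square$

**Remark.** The example meets all our conditions when $\alpha_U=\beta_U=1$, $B\ge|\beta_X|+1$, both shapes exceed $2B$, the rates make $\mathbb ER=0$, and $\mathcal H$ contains all $B$-Lipschitz functions vanishing at zero. The independence property of this pair is the classical one of Lukacs (1955). The same pair is an exceptional case in the classification of reversible additive-noise models by Zhang and Hyvärinen (2009), and the distributional statement in (b) is a version of that case. What is new here is that consistency of the estimator forces this case, under (T).

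## 5. Discussion

Instrumenting does induce a frailty, but the two stages of the penalized procedure need different distributions. With additive confounding, a linear residual leaves an independent frailty only when that frailty is log-normal. Under (T), a fixed penalty is consistent across designs only when the frailty is gamma. The control function (17) reconciles the two requirements for one family of models.

It follows that the consistency theorem of Martínez-Camblor et al. does not hold for the penalized implementation. Our results do not count against maximizing the exact marginal likelihood, which is the natural estimator in their Gaussian model. They are also compatible with the bias reductions in that paper's simulations, where about 80% of failures were observed and covariate effects were substantial. The carotid application has a binary treatment and lies outside our model. Still, Theorems 1(c) and 2 show that agreement between 2SRI and its Gaussian penalized version need not mean that the frailty is small.

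Three restrictions should be kept in mind. The results for data-dependent variances assume a bounded range, and the follow-up must be short enough for that range in Theorem 1. Theorem 4 concerns a fixed penalty and consistency over all designs, so it does not exclude cancellation of the bias in a particular design. Finally, we have not determined whether (T) can be removed from Theorem 4, although part (a) of the Corollary does not need it.

## References

Bifenzi, A. and Jacqmin-Gadda, H. (2026). Built-in selection bias in proportional hazards models with omitted covariates: simulation evidence and alternative approaches. arXiv:2606.19982.

Breslow, N. E. and Lin, X. (1995). Bias correction in generalised linear mixed models with a single component of dispersion. *Biometrika* 82, 81–91.

Cox, D. R. (1972). Regression models and life-tables. *Journal of the Royal Statistical Society B* 34, 187–220.

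Ha, I. D., Lee, Y. and Song, J.-K. (2001). Hierarchical likelihood approach for frailty models. *Biometrika* 88, 233–243.

Kagan, A. M., Linnik, Y. V. and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley.

Kosorok, M. R., Lee, B. L. and Fine, J. P. (2004). Robust inference for univariate proportional hazards frailty regression models. *Annals of Statistics* 32, 1448–1491.

Lukacs, E. (1955). A characterization of the gamma distribution. *Annals of Mathematical Statistics* 26, 319–324.

Martínez-Camblor, P., MacKenzie, T. A., Staiger, D. O., Goodney, P. P. and O'Malley, A. J. (2017). Adjusting for bias introduced by instrumental variable estimation in the Cox proportional hazards model. arXiv:1711.02725.

McGilchrist, C. A. (1993). REML estimation for survival models with frailty. *Biometrics* 49, 221–225.

Meng, X.-L. (2009). Decoding the h-likelihood. *Statistical Science* 24, 280–293.

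Murphy, S. A. (1994). Consistency in a proportional hazards model incorporating a random effect. *Annals of Statistics* 22, 712–731.

Ripatti, S. and Palmgren, J. (2000). Estimation of multivariate frailty models using penalized partial likelihood. *Biometrics* 56, 1016–1022.

Tchetgen Tchetgen, E. J., Walter, S., Vansteelandt, S., Martinussen, T. and Glymour, M. (2015). Instrumental variable estimation in a survival context. *Epidemiology* 26, 402–410.

Terza, J. V., Basu, A. and Rathouz, P. J. (2008). Two-stage residual inclusion estimation: addressing endogeneity in health econometric modeling. *Journal of Health Economics* 27, 531–543.

Therneau, T. M., Grambsch, P. M. and Pankratz, V. S. (2003). Penalized survival models and frailty. *Journal of Computational and Graphical Statistics* 12, 156–175.

Widder, D. V. (1941). *The Laplace Transform*. Princeton University Press.

Zhang, K. and Hyvärinen, A. (2009). On the identifiability of the post-nonlinear causal model. *Proceedings of the 25th Conference on Uncertainty in Artificial Intelligence*, 647–655.
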